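# The Per-Layer Gradient of Deep Networks Without Sign Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The first steps of training are governed by the gradients of a random network. Littwin and Wolf related the per-layer Jacobian norm to a forward pass, for ReLU networks in which sign symmetry makes the gates behave as independent fair coins. We prove an exact duality that needs no such symmetry. It holds on every finite feed-forward graph in which the weights *leaving* each nonlinear unit are centered. It allows biases, skewed weights and ReLUs applied to the residual stream, and it holds for general test functions of the output. For a Gaussian layer, the mean squared Jacobian norm is exactly the derivative of the mean squared output with respect to that layer's variance. We characterize the activations with this property. We then show that pre-activation ResNets of width $n$ satisfy the mean identity of Littwin and Wolf up to a factor $1+O(1/n)$, uniformly over all layers and all depths.

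## 1 Introduction

Whether a deep network can start to train depends on the size of the gradient that each layer receives at initialization. At finite width this is harder to compute than the size of the activations, because the backward pass reuses the weights that determined the gates. It is therefore useful to express backward quantities through forward ones.

Fix an input, let $y$ be the output, and let $W^k=(w_{ij})$ be a weight matrix whose entries have variance $c$ and fourth moment $c_4$. We study

$$J^k_{ij}=\frac{\partial y}{\partial w_{ij}},\qquad \Theta^k=\sum_{ij}J^k_{ij}J^{k\top}_{ij},\qquad \|J^k\|^2=\operatorname{tr}\Theta^k. \tag{1}$$

Let $y_{(k)}$ be the output after the connections that bypass $W^k$ are deleted. The main theorem of Littwin & Wolf (2019) states that for vanilla networks, ResNets and DenseNets,

$$\mathbb E\|J^k\|^2=\frac{\mathbb E\|y_{(k)}\|^2}{c},\qquad \frac{\operatorname{var}\|y_{(k)}\|^2}{c_4}\le \operatorname{var}\|J^k\|^2\le\frac{\operatorname{var}\|y_{(k)}\|^2}{c^2}. \tag{2}$$

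Their setting requires symmetric weights, no biases, and ReLUs that directly follow their own random weights. The last condition excludes the pre-activation ResNet of He et al. (2016), whose gates are correlated across layers.

We remove all three requirements. For a Gaussian layer, our identity is

$$\mathbb E\operatorname{tr}\big(\nabla^2\Phi(y)\,\Theta^k\big)=2\,\frac{\partial}{\partial c}\,\mathbb E\,\Phi(y)\quad\text{for every test function }\Phi. \tag{3}$$

If $y$ were affine in $W^k$, this would be the heat equation. In a ReLU network each kink adds a term. At its kink, however, a unit outputs zero, so its outgoing weights have no influence on the forward pass. The added term is linear in exactly those weights, and therefore averages to zero.

The paper has four results. (i) We prove Eq. 3, together with a version for non-Gaussian layers. For scalar outputs, it also gives the mean squared gradient of the *loss*. (ii) In the symmetric setting, we recover the mean identity and the upper bound of Eq. 2, and we replace the lower bound, which is false as stated, by an equality. (iii) We extend the mean identity of Eq. 2 to pre-activation ResNets, with a relative error that does not grow with depth. (iv) We show that none of the hypotheses on the activation, the centering and the Gaussian layer can be dropped from Eq. 3, and that no upper variance bound holds in its full generality.

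## 2 Related Work

At infinite width, the forward and backward susceptibilities of a layer differ by a multiple of the Gaussian average of $\sigma\sigma''$, where $\sigma$ is the activation (Roberts et al., 2022). This average vanishes for the ReLU, which is the precursor of our cancellation. For Gaussian multilayer perceptrons with scale-invariant activations, Guillen et al. (2026) show that the mean diagonal tangent kernel has no finite-width correction.

Exact finite-width results have relied on symmetric weights (Hanin, 2018). Hanin & Nica (2020) use random sign changes to replace the gates of a vanilla network by independent Bernoulli variables. Hu & Huang (2021) compute laws and moments of diagonal kernels for Gaussian vanilla and residual networks. Seleznova & Kutyniok (2022) compute the dispersion of the tangent kernel of vanilla networks. The strongest earlier form of the duality that we know of is due to Littwin et al. (2021). For Gaussian weights, a scalar output and architectures of the same kind as in Eq. 2, they prove the mean identity and

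$$\tfrac13\,\mathbb E y_{(k)}^4\le c^2\,\mathbb E\|J^k\|^4\le \mathbb E y_{(k)}^4. \tag{4}$$

Li et al. (2021) show how the fair-coin picture breaks down when the ReLU acts on the residual stream. They describe the forward pass at depth proportional to width, conditionally on a conjecture, and leave the weight gradients for further study. The conditionally Gaussian form of the forward pass that we use in Sec. 7.5 appears in their work, in Hayou (2023), and in Kawase & Ota (2026).

Our integration by parts is the zero-bias transformation of Goldstein & Reinert (1997). In the language of Stein's method, Cor. 2 below identifies a Stein kernel of the output. Kernels built from a squared gradient are classical within a fixed Wiener chaos (Nourdin & Peccati, 2009). For the *last* layer of a network, the statement follows from conditional Gaussianity, which Favaro et al. (2023) exploit. Here it holds for a layer that is followed by arbitrarily many nonlinearities.

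## 3 Preliminaries and Notations

A network is a directed acyclic graph with units $1,\dots,N$ in topological order, computing

$$h_u=b_u+\sum_{v<u}w_{vu}x_v,\qquad x_u=\sigma_u(h_u). \tag{5}$$

Every edge has its own weight. The parameters have finite moments of all orders and may be deterministic, so a skip connection is an edge of weight one. A unit is either *linear*, with $\sigma_u(t)=t$, or *nonlinear*, with $\sigma_u$ a rectifier.

**Definition 1.** *A rectifier is a continuous function $\sigma$ that is affine on each interval on which it does not vanish.*

Equivalently, $\sigma$ is constant or equals $s_+(t-b)_++s_-(a-t)_+$ with $a\le b$. Examples are the ReLU, which we denote by $\phi$, the leaky ReLU and the soft threshold. Jacobians are computed by backpropagation with gates $z_u=\sigma_u'(h_u)$, where a nonlinear unit with $x_u=0$ has gate zero.

Inputs are linear units without incoming edges, whose biases hold the input. The output $y$ is any fixed list of pre-activations. If a network ends with ReLUs, we feed each into a linear unit through an independent uniform sign. This changes neither $\|y\|$ nor $\|J^k\|$.

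A *layer* is a matrix $W^k$ of weights on the edges from a set of units $I$ to a set $I'$. The units of $I'$ and their descendants are called *downstream*, and we require that no unit of $I$ is downstream. The entries of $W^k$ are i.i.d., centered and atomless, and $W^k$ is independent of the other parameters. The contribution of the active paths through the layer is

$$y^{[k]}=\sum_{ij}w_{ij}J^k_{ij}.$$

The *reduced network*, with output $y_{(k)}$, is obtained by deleting every edge outside $W^k$ that leads from a non-downstream unit to a downstream one. A *test function* is a $C^2$ function whose second derivatives grow at most polynomially.

**Multi Pathway Architectures.** Write $\mathcal R^l_m(x)=W^{lm\top}\phi(\cdots\phi(W^{l1\top}x))$ for a branch with $m$ matrices. The architectures behind Eq. 2 are

$$y^l=\phi(W^{l\top}y^{l-1}),\qquad y^l=y^{l-1}+\mathcal R^l_m(y^{l-1}),\qquad y^l=\phi\Big(\sum_{l'<l}W^{ll'\top}y^{l'}\Big). \tag{6}$$

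The pre-activation ResNet is

$$y^l=y^{l-1}+\mathcal R^l_m\big(\phi(y^{l-1})\big). \tag{7}$$

## 4 Forward-Backward Duality for Centered Networks

**Definition 2.** *A network is centered at layer $k$ if, for every nonlinear downstream unit $u$, the vector $w_{u\to}$ of its outgoing weights has mean zero conditionally on all other parameters.*

The networks of Eqs. 6 and 7 are centered whenever their random weights are independent with mean zero, with arbitrary independent biases. Matrices other than $W^k$ may also be Haar orthogonal. The gates may be biased and correlated.

We first freeze the layer and average over the rest of the network.

**Lemma 1.** *Let the network be centered at layer $k$. Fix matrices $W,V$, and let $y(t)$ be the output when $W^k=W+tV$. For every test function $\Phi$, in the sense of distributions,*

$$\frac{d^2}{dt^2}\,\mathbb E\,\Phi(y(t))=\mathbb E\big[\dot y(t)^\top\nabla^2\Phi(y(t))\,\dot y(t)\big]. \tag{8}$$

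In particular, a convex loss, averaged over the other layers, is convex in $W^k$.

For an entry $w$ of $W^k$, let $\psi(t)=\mathbb E[w\mathbb 1_{w>t}]$. Then $\psi/c$ is a probability density, called the zero-bias density of $w$. Let $\mathbb E^{ij}$ denote expectation when the single entry $w_{ij}$ is drawn from this density. Our main result is the following.

**Theorem 1.** *Let the network be centered at layer $k$. For every test function $\Phi$,*

$$\mathbb E\langle\nabla\Phi(y),y^{[k]}\rangle=c\sum_{ij}\mathbb E^{ij}\big[J_{ij}^{k\top}\nabla^2\Phi(y)J^k_{ij}\big]. \tag{9}$$

*If $W^k$ is Gaussian, then*

$$\mathbb E\operatorname{tr}\big(\nabla^2\Phi(y)\Theta^k\big)=\frac1c\,\mathbb E\langle\nabla\Phi(y),y^{[k]}\rangle=2\,\partial_c\,\mathbb E\,\Phi(y), \tag{10}$$

*where $\partial_c$ varies the variance of $W^k$ alone.*

**Corollary 1.** *If the network is centered at layer $k$ and $W^k$ is Gaussian, then*

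$$\mathbb E\|J^k\|^2=\partial_c\,\mathbb E\|y\|^2. \tag{11}$$

*If $y$ is also scalar, and $\mathcal L$ is a $C^1$ loss with polynomially bounded derivative, then*

$$\mathbb E\|\nabla_{W^k}\mathcal L(y)\|^2=2\,\partial_c\,\mathbb E\,\Phi(y),\qquad\text{where }\Phi''=(\mathcal L')^2. \tag{12}$$

Eq. 12 accounts exactly for the dependence between the error signal and the Jacobian, which Eqs. 2 and 4 do not address.

### 4.1 Vanilla networks

In a bias-free vanilla ReLU network, $y$ is positively homogeneous of degree one in each weight matrix. The same holds for any layer of a bias-free ReLU network that no path bypasses.

**Corollary 2.** *Let the network be centered at layer $k$, let $W^k$ be Gaussian, and let $y$ be positively homogeneous of degree one in $W^k$. Then for all $p\ge1$,*

$$\mathbb E\|J^k\|^2=\frac{\mathbb E\|y\|^2}{c},\qquad \mathbb E\|J^k\|^{2p}\ge\frac{\mathbb E\|y\|^{2p}}{((2p-1)c)^p}. \tag{13}$$

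*If $y$ is scalar, then for every bounded continuous $g$,*

$$c\,\mathbb E\big[g(y)\|J^k\|^2\big]=\int g(t)\,\mathbb E[y\mathbb 1_{y>t}]\,dt. \tag{14}$$

The right side of Eq. 14 involves only the law of $y$. Thus $c\,\mathbb E[\|J^k\|^2\mid y]$ is the same for all such layers. The position of the layer is irrelevant even after conditioning on the output, and even when the other layers are skewed.

### 4.2 Symmetric residual and densely connected networks

Call a network *symmetric* if:

- its nonlinear units are ReLUs, and only the inputs have biases;
- its weights are independent, and every weight entering or leaving a ReLU is symmetric;
- its outputs are linear downstream units.

This includes Eq. 6 with symmetric weights. Here the sign argument of Hanin & Nica (2020) extends to general graphs and determines the variance.

**Theorem 2.** *In a symmetric network, $y^{[k]}$ and $y_{(k)}$ have the same law. Moreover, $c\,\mathbb E\|J^k\|^2=\mathbb E\|y_{(k)}\|^2$, and*

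$$\operatorname{var}\|y_{(k)}\|^2-c^2\operatorname{var}\|J^k\|^2=2c^2\,\mathbb E\|\Theta^k\|_F^2+(c_4-3c^2)\sum_{ij}\mathbb E\|J^k_{ij}\|^4\ \ge0. \tag{15}$$

*If $W^k$ is Gaussian, $G\sim\mathcal N(0,1)$ and $p\ge1$, then*

$$\frac{\mathbb E\|y_{(k)}\|^{2p}}{\mathbb E|G|^{2p}}\le c^p\,\mathbb E\|J^k\|^{2p}\le\mathbb E\|y_{(k)}\|^{2p}, \tag{16}$$

*with equality on the left when the output is scalar.*

In particular, the lower bound of Eq. 4 is an equality. The lower variance bound of Eq. 2 already fails for one Gaussian ReLU layer of width $n$ on a unit input. There $\|J^1\|^2$ counts the open gates and has variance $n/4$, whereas $\operatorname{var}\|y\|^2/c_4=5n/12$.

### 4.3 Pre-activation residual networks

Consider Eq. 7 with $L$ blocks of width $n$ and independent Gaussian weights. The last matrix of each branch has variance $2\alpha/n$, and the others have variance $2/n$. Let $y^0\sim\mathcal N(0,I_n)$, as produced by a Gaussian input layer. The output $y$ is either $y^L$ or its inner product with an independent Gaussian readout vector. Put $\beta=\alpha/(1+\alpha)$.

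Thm. 1 holds exactly for this network, but the mean identity of Eq. 2 does not. For $n=m=1$ and $L=2$, with $w\sim\mathcal N(0,c)$,

$$\mathbb E\|J^1\|^2=\tfrac12\big(1+c\,\mathbb P(w>-1)\big),\qquad \mathbb E y_{(1)}^2/c=\tfrac12(1+c/2).$$

The next theorem shows that the discrepancy does not accumulate with depth.

**Theorem 3.** *Fix $\alpha>0$, $m\ge1$ and $p\ge1$. Let $W^k$ be any matrix of block $k$, with variance $c$, and let $\Phi_p(y)=\|y\|^{2p}$. For all $n\ge n_0$ and all $1\le k\le L$,*

$$c\,\mathbb E\|J^k\|^2=\big(1+O(\tfrac1n)\big)\,\mathbb E\|y_{(k)}\|^2=\big(1+O(\tfrac1n)\big)\,\beta\,\mathbb E\|y\|^2, \tag{17}$$

$$c\,\mathbb E\operatorname{tr}\big(\nabla^2\Phi_p(y)\Theta^k\big)=\big(1+O(\tfrac1n)\big)\,2p\beta\,\mathbb E\|y\|^{2p}, \tag{18}$$

$$c^p\,\mathbb E\|J^k\|^{2p}\ge\big(1-O(\tfrac1n)\big)\,(2p-1)^{-p}\,\mathbb E\|y_{(k)}\|^{2p}. \tag{19}$$

*The threshold $n_0$ and the implied constants depend only on $\alpha,m,p$, and not on $k$ or $L$.*

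For example, take a scalar readout and the loss $\frac12(y-t)^2$. The term $\mathbb E[y\|J^k\|^2]$ vanishes by the symmetry of the readout, so the cases $p=1,2$ give

$$\mathbb E\|\nabla_{W^k}\mathcal L\|^2=\big(1+O(\tfrac1n)\big)\,\frac\beta c\,\Big(\tfrac13\mathbb Ey^4+t^2\,\mathbb Ey^2\Big)$$

in every block, at every depth.

## 5 The Curious Case of the Kink

The cancellation behind Thm. 1 requires the activation to bend only where it vanishes. The next theorem shows that this is necessary, and locates the other limits of the duality. Below, layer $k$ reads the constant input $1$, and $\varepsilon$ is an independent uniform sign.

**Theorem 4.**

*(a) Let $\sigma$ be any Lipschitz function, let $w\sim\mathcal N(0,c)$, and let $y=\varepsilon\sigma(b+w)$. If Eq. 11 holds for all $b$ and $c$, then $\sigma$ is a rectifier.*

*(b) Let $y=1+a\phi(w)$, with $w\sim\mathcal N(0,c)$ independent of $a$. Then Eq. 11 holds only if $\mathbb Ea=0$.*

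*(c) Let $y=\varepsilon\phi(b+w)$, with $w$ centered and atomless. If $c\,\mathbb E\|J^k\|^2=\mathbb E[y\,y^{[k]}]$ for all $b$, then $w$ is Gaussian.*

*(d) There is a sequence of centered, bias-free ReLU networks with a standard Gaussian layer and $y=y_{(k)}$, along which every moment of $y$ stays bounded, while $\mathbb E\|J^k\|^q\to\infty$ for every $q>2$.*

By (a) and Thm. 1, rectifiers are exactly the Lipschitz activations for which the duality holds in all centered networks. By (d), the upper variance bound of Eq. 2 does not extend to all centered networks with any constant.

## 6 Conclusions

The forward-backward duality does not depend on the gates being fair or independent. It follows from two facts: a rectifier bends only where it vanishes, and its outgoing weights are centered. This gives an exact identity for general graphs and test functions. It also gives a depth-uniform comparison with the reduced network for pre-activation ResNets. We have not proved an upper bound on $\operatorname{var}\|J^k\|^2$ for those ResNets, and Thm. 3 keeps $\alpha$ fixed. Shared weights and normalization layers lie outside our setting.

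## References

- S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.
- L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.
- M. Guillen, P. Misof, J. Gerken. Finite-width neural tangent kernels from Feynman diagrams. *ICML*, 2026.
- B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? *NeurIPS*, 2018.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
- S. Hayou. On the infinite-depth limit of finite-width neural networks. *TMLR*, 2023.
- K. He, X. Zhang, S. Ren, J. Sun. Identity mappings in deep residual networks. *ECCV*, 2016.
- Z. Hu, H. Huang. On the random conjugate kernel and neural tangent kernel. *ICML*, 2021.
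- H. Kawase, T. Ota. Collective kernel EFT for pre-activation ResNets. arXiv:2604.15742, 2026.
- M. Li, M. Nica, D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.
- E. Littwin, T. Galanti, L. Wolf. On random kernels of residual architectures. *UAI*, 2021.
- E. Littwin, L. Wolf. The effect of residual architecture on the per-layer gradient of deep networks. Manuscript, 2019.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- I. Nourdin, G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 2009.
- D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. Cambridge, 2022.
- M. Seleznova, G. Kutyniok. Neural tangent kernel beyond the infinite-width limit. *ICML*, 2022.
- E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

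## 7 Proofs

We start with two propositions. The first is deterministic. For a continuous piecewise affine function $f$, write $[f](t)=f'(t+)-f'(t-)$.

**Proposition 1.** *Fix all parameters outside layer $k$, and set $W^k=W+tV$.*

*(a) All $h_u(t)$ and $x_u(t)$ are continuous and piecewise affine, with at most $3^N$ pieces. For all but finitely many $t$, we have $\dot y(t)=\sum_{ij}V_{ij}J^k_{ij}$.*

*(b) Let $\Gamma_v(t)$ be the backpropagated derivative of $y$ with respect to $h_v$, and let $\kappa_u(t)=[x_u](t)\,\mathbb 1_{x_u(t)=0}$. Then*

$$[y](t)=\sum_{u}\kappa_u(t)\sum_{v>u}w_{uv}\Gamma_v(t), \tag{20}$$

*where $u$ ranges over the nonlinear downstream units.*

*(c) For such a unit $u$, the function $\kappa_u$ does not depend on $w_{u\to}$. Wherever $\kappa_u(t)\ne0$, neither do $y(t)$ and $\Gamma_v(t)$ for $v>u$.*

*Proof.* (a) Non-downstream units, including those of $I$, do not depend on $t$. Hence the edges of the layer contribute affine functions of $t$. Each rectifier splits an interval of affinity into at most three, which gives the count by induction on the units.

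Outside a finite set of values of $t$, all these functions are differentiable, and each nonlinear $x_u$ is either nonzero at $t$ or identically zero near $t$. In both cases $\dot x_u=z_u\dot h_u$. The chain rule therefore agrees with backpropagation.

(b) Since $[x_i]=0$ for $i\in I$, we have $[h_u]=\sum_vw_{vu}[x_v]$. For a linear unit, $[x_u]=[h_u]$. For a nonlinear unit,

$$[x_u]=z_u[h_u]+\kappa_u.$$

Indeed, if $x_u(t)\neq0$ then $\sigma_u$ is affine near $h_u(t)$, and if $x_u(t)=0$ then $z_u=0$. So the jumps solve the triangular linear system of the gated network, with a source $\kappa_u$ at the output of each nonlinear downstream unit. Its solution is Eq. 20. This argument allows several units to reach a kink at the same $t$.

(c) The function $x_u(\cdot)$ is computed before $w_{u\to}$ is used. If $\kappa_u(t)\ne0$, then $x_u(t)=0$, so no pre-activation or gate at $t$ depends on $w_{u\to}$. Finally, $\Gamma_v$ involves only gates and weights that leave units numbered $v$ or higher. □

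The second proposition collects known facts. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with $L^r$ norms $\|\cdot\|_r$, and write $\gamma f=\int f\,d\gamma$. For $G\sim\gamma$, let

$$P_sf(z)=\mathbb E f\big(e^{-s/2}z+\sqrt{1-e^{-s}}\,G\big).$$

**Proposition 2.**

*(a) (Nelson, 1973.) If $1<r\le q$ and $q-1\le e^s(r-1)$, then $\|P_sf\|_q\le\|f\|_r$. Also, by the Hermite expansion, $\|P_sf-\gamma f\|_2\le e^{-s/2}\|f\|_2$.*

*(b) (Stein, 1970, Chs. III and IV.) For $1<r<\infty$ and integers $j\ge0$,*

$$\Big\|\sup_{s>0}|s^j\partial_s^jP_sf|\Big\|_r\le C_{r,j}\|f\|_r,$$

*with $C_{r,j}$ independent of $n$.*

For $r\ge2$, Jensen's inequality gives $|P_sf|^{r/2}\le P_s|f|^{r/2}$, so we may take $C_{r,0}=C_{2,0}^{2/r}$.

### 7.1 Proof of Lemma 1

Let $D(t)=\langle\nabla\Phi(y(t)),\dot y(t)\rangle$, the derivative of $\Phi(y(t))$. This function is piecewise $C^1$, with jumps $\langle\nabla\Phi(y(t)),[y](t)\rangle$. Let $\chi$ be a continuous function that decays faster than every power. By Eq. 20,

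$$\int\chi\,dD=\int\chi\;\dot y^\top\nabla^2\Phi(y)\,\dot y\,dt+\sum_u\sum_{v>u}w_{uv}S_{uv},$$

where

$$S_{uv}=\sum_t\chi(t)\,\kappa_u(t)\,\langle\nabla\Phi(y(t)),\Gamma_v(t)\rangle .$$

The sum $S_{uv}$ has at most $3^N$ nonzero terms. The slopes and the vectors $\Gamma_v$ are bounded by a polynomial in the parameters, and $\|y(t)\|$ is bounded by such a polynomial times $1+|t|$. All terms are therefore bounded by polynomials in the parameters, including $W$, and are integrable.

By Prop. 1(c), $S_{uv}$ is a function of the parameters other than $w_{u\to}$. Conditioning on those parameters and using Def. 2 gives $\mathbb E[w_{uv}S_{uv}]=0$. Hence

$$\mathbb E\int\chi\,dD=\int\chi(t)\,\mathbb E\big[\dot y^\top\nabla^2\Phi(y)\,\dot y\big]\,dt. \tag{21}$$

For smooth compactly supported $\chi$, the left side equals $\int\chi''(t)\,\mathbb E\Phi(y(t))\,dt$. This proves Eq. 8. □

### 7.2 Proof of Theorem 1

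Fix $i,j$, condition on the other entries of $W^k$, and set $w_{ij}=t$. Let $\mu$ be the law of $w_{ij}$. The function $\psi$ satisfies $d\psi=-t\,\mu(dt)$, and it is continuous because $\mu$ is atomless. It decays faster than every power, because $\mu$ has all moments and $\psi(t)=-\mathbb E[w\mathbb 1_{w\le t}]$. Integration by parts gives

$$\int\psi\,dD=\int t\,D(t)\,\mu(dt).$$

By Prop. 1(a), $\dot y=J^k_{ij}$ outside a finite set, which is null for both $\mu$ and Lebesgue measure. We apply Eq. 21 with $\chi=\psi$ and average over the other entries:

$$\mathbb E\big[w_{ij}\langle\nabla\Phi(y),J^k_{ij}\rangle\big]=c\,\mathbb E^{ij}\big[J_{ij}^{k\top}\nabla^2\Phi(y)J^k_{ij}\big].$$

Summing over $i,j$ gives Eq. 9. For a Gaussian law, $\psi/c$ is the density of $\mu$ itself. Then $\mathbb E^{ij}=\mathbb E$, which proves the first equality of Eq. 10.

For the second, write $W^k=sV$, with $V$ standard Gaussian and $s=\sqrt c$. By Prop. 1(a), the map $s\mapsto\Phi(y)$ is locally Lipschitz, with derivative $\langle\nabla\Phi(y),y^{[k]}\rangle/s$ almost everywhere. By Fubini's theorem, $\mathbb E\Phi(y)$ is a primitive of $\mathbb E\langle\nabla\Phi(y),y^{[k]}\rangle/s$. The latter is continuous for $s>0$, since the expectation integrates a fixed, polynomially bounded function of $W^k$ against the Gaussian density of variance $s^2$. The claim follows from $s\,\partial_s=2c\,\partial_c$. □

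### 7.3 Proof of Corollaries 1 and 2

Eq. 11 is Eq. 10 with $\Phi(y)=\|y\|^2$. Eq. 12 follows from $\|\nabla_{W^k}\mathcal L\|^2=\mathcal L'(y)^2\|J^k\|^2$.

Under homogeneity, $y$ is $\sqrt c$ times a vector whose law does not depend on $c$. Eq. 10 then becomes

$$c\,\mathbb E\operatorname{tr}\big(\nabla^2\Phi(y)\Theta^k\big)=\mathbb E\langle\nabla\Phi(y),y\rangle. \tag{22}$$

For $\Phi_p=\|y\|^{2p}$, the right side is $2p\,\mathbb E\|y\|^{2p}$, and $p=1$ gives the mean identity. Since $\nabla^2\Phi_p\preceq2p(2p-1)\|y\|^{2p-2}I$, Hölder's inequality gives, in any network,

$$\mathbb E\operatorname{tr}\big(\nabla^2\Phi_p(y)\Theta^k\big)\le2p(2p-1)\big(\mathbb E\|y\|^{2p}\big)^{1-1/p}\big(\mathbb E\|J^k\|^{2p}\big)^{1/p}. \tag{23}$$

This proves Eq. 13.

For scalar $y$, Eq. 22 with $\Phi(y)=y$ gives $\mathbb Ey=0$. With $\Phi'(y)=\int_0^yg$, its right side is $\int g(t)\,\mathbb E[y(\mathbb 1_{y>t}-\mathbb 1_{0>t})]\,dt$, which gives Eq. 14. □

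### 7.4 Proof of Theorem 2

Give each ReLU an independent uniform sign $\varepsilon_u$, and put $\varepsilon_u=1$ for linear units. The network with weights $\varepsilon_v\varepsilon_uw_{vu}$ has the original law, so we work with it. The variables $\tilde h_u=\varepsilon_uh_u$ and $\tilde x_u=\varepsilon_ux_u$ satisfy

$$\tilde h_u=b_u+\sum_vw_{vu}\tilde x_v,\qquad\tilde x_u=\tilde z_u\tilde h_u. \tag{24}$$

Here $\tilde z_u=1$ for linear units. For a ReLU, we take $\tilde z_u=\mathbb 1_{\varepsilon_u\tilde h_u>0}$ if $\tilde h_u\ne0$, and $\tilde z_u=\mathbb 1_{\varepsilon_u=1}$ otherwise. Given $w$ and the earlier signs, this gate is a fair coin. Hence the ReLU gates $\tilde z$ are i.i.d. and independent of $w$.

Let $\tilde J_{ij}$ be the derivative of the output of Eq. 24 with respect to $w_{ij}$, with $\tilde z$ held fixed. Fix a gate pattern and the weights outside the layer. Then each $\tilde h_u$ is affine in $W^k$, so almost surely it vanishes only if it vanishes identically. In that case its derivatives vanish too, and its gate is irrelevant. There are finitely many patterns, so almost surely

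$$J^k_{ij}=\varepsilon_i\varepsilon_j\tilde J_{ij},\qquad y^{[k]}=\sum_{ij}w_{ij}\tilde J_{ij}.$$

The vector $\tilde J_{ij}$ is a sum over input-output paths through the edge $ij$. No such path uses a second edge of the layer, so the family $\tilde J$ is independent of $(w_{ij})$. The reduced network is symmetric, and its input-output paths are exactly these paths. The same construction therefore represents $y_{(k)}$ in law as

$$Y=\sum_{ij}w_{ij}\tilde J_{ij}.$$

Condition on $\tilde J$, and let $M$ be its Gram matrix. Then $\|Y\|^2=w^\top Mw$, where $w$ lists the entries of the layer, and $\operatorname{tr}M=\|J^k\|^2$, $\|M\|_F=\|\Theta^k\|_F$. The conditional mean of $\|Y\|^2$ is $c\operatorname{tr}M$. Its conditional variance is $2c^2\|M\|_F^2+(c_4-3c^2)\sum_eM_{ee}^2$. The mean identity follows, and the law of total variance gives Eq. 15. Conditional Jensen gives the right side of Eq. 16.

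In the Gaussian case, $\|Y\|^2$ is conditionally distributed as $c\|J^k\|^2\sum_i\lambda_iG_i^2$, where $\lambda_i\geq 0$, $\sum_i\lambda_i=1$ and the $G_i$ are standard Gaussian. By convexity, $\mathbb E(\sum_i\lambda_iG_i^2)^p\le\mathbb E|G|^{2p}$. For a scalar output, $M$ has rank at most one and equality holds. □

### 7.5 Proof of Theorem 3

Throughout, constants depend only on $\alpha,m,p$, and $\epsilon=n^{-1/2}$. It suffices to prove the two forward estimates

$$c\,\partial_c\mathbb E\|y^L\|^{2p}=(1+O(\epsilon^2))\,p\beta\,\mathbb E\|y^L\|^{2p},\qquad \mathbb E\|y^L_{(k)}\|^{2p}=(1+O(\epsilon^2))\,\beta^p\,\mathbb E\|y^L\|^{2p}. \tag{25}$$

Indeed, a Gaussian readout multiplies all these moments by the same constant. Thm. 1 then gives Eq. 18, the case $p=1$ gives Eq. 17, and Eq. 23 gives Eq. 19.

**Step 1: three operators.** Let $\xi(z)=\frac2n\|\phi(z)\|^2$. Let $\zeta$ be a product of $m-1$ independent copies of $\xi(G)$, with $\zeta=1$ if $m=1$. By rotation invariance, the $l$-th branch outputs $\sqrt{\alpha\zeta_l\xi(y^{l-1})}\,G_l$ in law, with fresh independent copies $\zeta_l,G_l$. Put

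$$\eta=\zeta\,\xi(z),\qquad\delta=\log(1+\alpha\eta),\qquad\delta_0=\log(1+\alpha).$$

For $z\sim\gamma$ we have $\mathbb E\eta=1$. The moment bounds for averages of independent variables give $\|\eta-1\|_q=O(\epsilon)$ for each fixed $q<\infty$.

Define $t_0=1$, $Z_l=y^l/\sqrt{t_l}$ and $t_l=t_{l-1}(1+\alpha\zeta_l\xi(Z_{l-1}))$. Given $Z_{l-1}=z$ and $\zeta_l=\zeta$, we have $t_l=e^\delta t_{l-1}$, and $Z_l$ is drawn from the kernel $P_\delta(z,\cdot)$.

For a function $f$, set

$$F_1(s,z)=e^{p(s-\delta_0)}P_sf(z),\qquad F_2(s,z)=\frac{1-e^{-s}}{p\beta}\,\partial_sF_1(s,z),$$

with $F_2(0,z)=0$. Define

$$T_1f(z)=\mathbb E_\zeta F_1(\delta,z),\qquad T_2f(z)=\mathbb E_\zeta F_2(\delta,z),\qquad T_3f(z)=\mathbb E_\zeta[\eta^p]\;\gamma f.$$

Let $H(z)=(\|z\|^2/n)^p$ and $A=n^p(1+\alpha)^{pL}$. Consider the function $g=T_1^{L-k}H$ and the functional $\ell=\gamma T_1^{k-1}$. Then

$$\mathbb E\|y^L\|^{2p}=A\,\ell T_1g,\qquad c\,\partial_c\mathbb E\|y^L\|^{2p}=p\beta A\,\ell T_2g,\qquad \mathbb E\|y^L_{(k)}\|^{2p}=\beta^pA\,\ell T_3g. \tag{26}$$

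The first formula is the Markov property. For the second, rescaling $c$ rescales the parameter $\alpha$ of block $k$ by the same factor, and $\alpha\,\partial_\alpha\delta=1-e^{-\delta}$. Step 2 justifies differentiating under the expectation. For the third, deleting the skip connection restarts the chain from $t_k=\alpha\eta\,t_{k-1}$ and an independent $Z_k\sim\gamma$.

**Step 2: one-step estimates.** Fix $r\ge2$ so large that

$$b:=e^{-p\delta_0/2}\,C_{2,0}^{2/r}<1.$$

Norms of operators and functionals refer to $L^r(\gamma)$. We claim that each $T\in\{T_1,T_2,T_3\}$ satisfies

$$\|T\|=O(1),\quad\|T1-1\|_r=O(\epsilon),\quad\|\gamma T-\gamma\|=O(\epsilon),\quad\gamma T1=1+O(\epsilon^2). \tag{27}$$

In each case $T1=\mathbb E_\zeta\,\omega(\eta)$, where $\omega(\eta)$ is respectively

$$\Big(\frac{1+\alpha\eta}{1+\alpha}\Big)^p,\qquad \eta\Big(\frac{1+\alpha\eta}{1+\alpha}\Big)^{p-1},\qquad \eta^p.$$

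Each of these satisfies $|\omega(\eta)-1-\omega'(1)(\eta-1)|\le C(\eta-1)^2(1+\eta)^p$. This proves the second and fourth claims for all three operators, and all four claims for $T_3$.

For $i=1,2$, define

$$U_if=F_i(\delta_0,\cdot),\qquad B_if=\mathbb E_\zeta\big[\mathbb 1_{\delta<\delta_0/2}\,F_i(\delta,\cdot)\big],\qquad \mathcal Mf=|f|+\sum_{j=0}^2\sup_{s>0}|s^j\partial_s^jP_sf|.$$

The operators $U_i$ are bounded by Prop. 2(b), and they satisfy $U_i1=1$ and $\gamma U_i=\gamma$. Let $\bar f=P_{\delta_0/4}f$. Using $1-e^{-s}\le\min(1,s)$ and $P_sf=P_{s-\delta_0/4}\bar f$, we obtain

$$|F_i|\le Ce^{ps}\mathcal Mf\quad(s\ge0),\qquad |F_i|+|\partial_sF_i|\le Ce^{ps}\mathcal M\bar f\quad(s\ge\delta_0/2). \tag{28}$$

We have $|\delta-\delta_0|\le\alpha|\eta-1|$. Moreover, $\delta<\delta_0/2$ forces $\eta<1/2$, so $\mathbb 1_{\delta<\delta_0/2}\le2|\eta-1|$. The mean value theorem on the event $\delta\ge\delta_0/2$ therefore gives

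$$|T_if-U_if-B_if|\le C\,\mathbb E_\zeta\big[|\eta-1|(1+\eta)^p\big]\;\mathcal M\bar f .$$

By Prop. 2, $\|\mathcal M\bar f\|_q\le C\|f\|_r$ for some fixed $q>r$. Hölder's inequality yields

$$T_i=U_i+B_i+O(\epsilon). \tag{29}$$

The first bound of Eq. 28 gives

$$|B_if|\le C\min\big(1,\mathbb E_\zeta|\eta-1|\big)\,\mathcal Mf.$$

Hence $B_i$ is bounded on $L^r$, and it has norm $O(\epsilon)$ from $L^r$ to $L^{r'}$ for each fixed $r'<r$. Together with Prop. 2(a), this gives

$$\|B_i1\|_r+\|\gamma B_i\|+\|P_{\delta_0}B_i\|=O(\epsilon). \tag{30}$$

Eqs. 29 and 30 complete the proof of Eq. 27.

In particular, $\ell$ is a positive bounded functional on $L^r$. The function $g$ has polynomial growth, so $\mathbb E_\zeta[(1+\eta)^p]\,\mathcal Mg$ belongs to $L^r$. By Eq. 28, the derivative taken in Eq. 26 is dominated by $C(1+\eta)^p\mathcal Mg$, locally uniformly in $c$. This justifies the differentiation.

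**Step 3: uniformity in depth.** Let $\Pi f=(\gamma f)1$, $R=P_{\delta_0}-\Pi$ and $B=B_1$. Prop. 2(a) gives $\|R^i\|\le Ce^{-i\delta_0/2}$. Since $|Bf|\le e^{-p\delta_0/2}\sup_s|P_sf|$ almost everywhere, our choice of $r$ gives $\|B\|\le b<1$.

By Eq. 29, $T_1=\Pi+R+B+O(\epsilon)$. Here $\Pi R=R\Pi=0$, and by Eq. 30 the products $\Pi B$, $B\Pi$ and $RB$ are $O(\epsilon)$. Thus, for each fixed $j\ge1$,

$$T_1^j=\Pi+Q_j+O(\epsilon),\qquad Q_j=\sum_{i=0}^jB^iR^{j-i}, \tag{31}$$

and both $Q_j1$ and $\gamma Q_j$ are $O(\epsilon)$. Since $\|Q_j\|\le C(j+1)\max(b,e^{-\delta_0/2})^j$, we can fix $j$, independent of $n$, with $\|Q_j\|\le1/2$.

Suppose that $\gamma f=1$ and $\|f-1\|_r\le K\epsilon\le1$. Eq. 31 gives

$$T_1^jf=1+Q_j(f-1)+O(\epsilon),\qquad \gamma T_1^jf=1+O(\epsilon),$$

with constants independent of $K$. Consequently,

$$\Big\|\frac{T_1^jf}{\gamma T_1^jf}-1\Big\|_r\le\frac{K\epsilon/2+C\epsilon}{1-C\epsilon}\le K\epsilon,$$

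provided that first $K$ and then $n$ are chosen large enough.

Since $\|H-1\|_r=O(\epsilon)$, we may start from $H/\gamma H$ and iterate this bound any number of times. The remaining steps, fewer than $j$, change only the constant, again by Eq. 31. The same argument applies to functionals normalized by their value at $1$, starting from $\gamma$. Uniformly in $k$ and $L$, we conclude that

$$g=(\gamma g)(1+g_0),\qquad\ell=(\ell1)(\gamma+\ell_0),$$

where $\gamma g_0=0$, $\ell_01=0$ and $\|g_0\|_r+\|\ell_0\|=O(\epsilon)$.

**Step 4: comparison.** For each $T\in\{T_1,T_2,T_3\}$, Eq. 27 gives

$$\frac{\ell Tg}{(\ell1)(\gamma g)}=\gamma T1+(\gamma T-\gamma)g_0+\ell_0(T1-1)+\ell_0Tg_0=1+O(\epsilon^2).$$

Substituting into Eq. 26 proves Eq. 25. □

### 7.6 Proof of Theorem 4

(a) By the heat equation, Eq. 11 says that the distributions $\frac12(\sigma^2)''$ and $(\sigma')^2$ have the same convolution with every centered Gaussian density. Letting $c\to0$ shows that they are equal. Thus $\sigma\sigma'$ has a Lipschitz version with derivative $(\sigma')^2$. On an interval where $\sigma\ne0$, the quotient $\sigma'=(\sigma\sigma')/\sigma$ is locally Lipschitz, with derivative $(\sigma')^2/\sigma-(\sigma')^2/\sigma=0$. Hence $\sigma$ is affine there.

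(b) We have $\mathbb E\|J^k\|^2=\frac12\mathbb Ea^2$ and $\mathbb Ey^2=1+2\sqrt{c/2\pi}\,\mathbb Ea+\frac c2\mathbb Ea^2$. The two sides of Eq. 11 differ by $\mathbb Ea/\sqrt{2\pi c}$.

(c) With $t=-b$, the hypothesis reads

$$c\,\mathbb P(w>t)=\mathbb E[w(w-t)_+]=\int_t^\infty\psi(s)\,ds.$$

So $w$ has density $\psi/c$. Then $\psi'(t)=-t\psi(t)/c$, and the density is Gaussian.

(d) Let $W^k=(w_1,w_2)$ be standard Gaussian. For $K\ge1$, let an independent weight $a$ equal $-K$ with probability $1/(K+1)$, and $1$ otherwise. Then $\mathbb Ea=0$. The network

$$y=\varepsilon\,\phi\big(w_2+a\,\phi(w_1)\big)$$

is centered, has no bypass, and satisfies $|y|\le|w_1|+|w_2|$ for every $K$. On the event $\{a=-K,\ 0<Kw_1<w_2\}$, we have $|\partial y/\partial w_1|=K$. Therefore

$$\mathbb E\|J^k\|^q\ge\frac{K^q}{K+1}\cdot\frac{\arctan(1/K)}{2\pi},$$

which tends to infinity with $K$ for every $q>2$. □
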